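# A Maximum Principle Approach for Recovering Heterogeneous Sparsity at Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Voxel-based models of brain disease contain two kinds of features: clustered lesions and scattered procedural bias. Han et al. (2025) introduced Heterogeneous Linearized Bregman Iteration (Heter-LBI) to select both, and stated its consistency under an irrepresentable condition. However, we show that no design and no nonzero signal satisfy their assumptions. In this paper, we replace that condition with a maximum principle and prove stronger conclusions for the same iteration. Specifically, the factor $M\log s$ in the required signal strength becomes an explicit constant. After recovery, the estimation error depends on the number of constant lesion pieces instead of their volume. For full-rank designs and voxel graphs of maximum degree $\Delta\ge6$, the sharp threshold on the Total Variation weight for recovering every lesion shape is $2/\Delta$. For a class of correlated Gaussian designs, Heter-LBI recovers every shape at the optimal order of sample size and signal strength.

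## 1 INTRODUCTION

Sparse linear models are a common way to locate disease-related changes in structural brain images. Two groups of voxels matter. Lesions form contiguous regions of tissue loss, while procedural bias consists of scattered voxels enlarged by preprocessing (Sun et al., 2017). Their coefficients have opposite signs.

Han et al. (2025) proposed Heter-LBI, which gives each group its own sign-constrained parameter and applies Total Variation (TV) to the lesions. Consider $n$ samples, $p$ voxels and $m$ edges, with $s$ voxels and edges in the true support. Their Theorem 4.7 states that the early-stopped path has no false positives. It also gives sign consistency and $\ell_2$ consistency, with signal strength and error of respective orders
$$\frac{M\log s}{\lambda_H}\sqrt{\frac{\log(m+2p)}n}\qquad\text{and}\qquad\frac{M}{\lambda_H}\sqrt{\frac{s\log(m+2p)}n}.$$
Here $\lambda_H$ is a restricted convexity constant. The quantity $M$ depends on the path and is only shown to be finite.

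Two difficulties remain. First, $s$ counts every lesion voxel, so these rates show no gain from spatial coherence. Second, the two parameters obey a conservation law that makes the assumptions of the theorem impossible to satisfy.

We resolve both without changing the algorithm. Our assumption is a *maximum principle*: if the error has the signs of the truth, then the largest gradient coordinate lies on its support.

The results are as follows:

- **For general designs**, we replace $M\log s$ by a constant, remove $M$ from the $\ell_2$ bound, and add a coordinatewise bound and an oracle rate (Theorem 4.6).
- **For fixed designs**, we verify the assumption for all lesion shapes and prove converses (Theorems 5.1 and 5.3).
- **For Gaussian designs**, we reach the optimal sample size and signal strength (Theorem 6.1).

## 2 RELATED WORKS

**Consistency of Bregman Paths.** Osher et al. (2016) proved sign consistency for $\ell_1$ Bregman paths, with a factor $\log s$ in the signal strength. Huang et al. (2020) extended this to variable splitting, and showed that a large splitting parameter secures their irrepresentable condition for full-rank designs. That result does not cover Heter-LBI, whose design $(X,-X)$ never has full rank. For plain sparsity and suitable Gaussian designs, the Lasso attains the optimal orders (Wainwright, 2009). **In this paper**, we obtain those orders for the Heter-LBI iterates, including the edge variables.

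**Monotone Solution Paths.** A Bregman path averages to the Lasso path when no variable is dropped (Osher et al., 2016, Theorem 3.1). Conditions for such monotonicity appear in Cottle (1972), Efron et al. (2004) and Duan et al. (2011), and Su (2018) treats the first steps under Gaussian designs. Our assumption is a sign-restricted relative of the greedy selection condition of Tropp (2004), named after Frostman's principle in potential theory. Our Gaussian proof uses leave-one-out arguments in the spirit of Javanmard and Montanari (2018), and the change of variables of Zhou (2014). **Different from these works**, we handle redundant, sign-constrained voxel and edge variables in a discrete iteration.

## 3 METHODOLOGY

**Problem Setup.** Let $y=X\beta^*+\varepsilon$ with $T:=\operatorname{supp}\beta^*\neq\emptyset$. The voxels form a graph of maximum degree $\Delta$, with difference matrix $D\in\mathbb R^{m\times p}$. For a TV weight $\rho>0$ and a splitting parameter $\nu>0$, put $\tilde X=(X,-X)$ and
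$$B=\begin{pmatrix}I&0\\ \rho D&0\\0&I\end{pmatrix},\qquad \ell(b,\gamma)=\frac{\|y-\tilde Xb\|^2}{2n}+\frac{\|Bb-\gamma\|^2}{2\nu}.$$
The targets are $b^*=((\beta^*)_+,(-\beta^*)_+)$ and $\gamma^*=Bb^*$. Han et al. analyze $\rho=1$ and tune $\rho$ in experiments. We have reversed the sign of their bias block.

**Notations.** Let $S=\operatorname{supp}\gamma^*$, $s=|S|$, $\xi=\operatorname{sign}\gamma^*$ and $\hat\Sigma=X^\top X/n$. Blocks are written $b=(b^+,b^-)$ and $v=(v^+,v^D,v^-)$. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum.

Let $d=\dim\{b:\operatorname{supp}(Bb)\subseteq S\}$. This is the number of connected constant lesion pieces plus the number of bias voxels.

The *atoms* are the coordinate vectors $e_i$, together with $-e_i$ for edge coordinates. An atom $a$ is *false* if $\langle a,\gamma^*\rangle\le0$. Define
$$\mathcal C=\{v:\langle a,v\rangle\le1\text{ for all atoms }a\},\qquad \mathcal K=\{Y:\operatorname{sign}Y_i\in\{0,\xi_i\}\text{ for all }i\}.$$

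Let $H=\nabla^2\ell$, and let $H_0$ be its restriction to $(b,\gamma_S)$. Put
$$N=\nu\tilde X^\top\tilde X/n+B^\top B,\qquad \Sigma=(I-BN^{-1}B^\top)/\nu,\qquad \zeta=BN^{-1}\tilde X^\top\varepsilon/n.$$
Then $\Sigma$ is the Schur complement of the $b$-block of $H$. The negative gradient of $\min_b\ell(b,\gamma)$ is $\Sigma(\gamma^*-\gamma)+\zeta$.

### 3.1 Heter-LBI and Its Conservation Law

Starting from zero, Heter-LBI is
$$\begin{aligned}b_{k+1}&=b_k-\kappa\alpha\nabla_b\ell(b_k,\gamma_k),\\ z_{k+1}&=z_k-\alpha\nabla_\gamma\ell(b_k,\gamma_k),\\ \gamma_{k+1}&=\kappa(z_{k+1}-\Pi_{\mathcal C}z_{k+1}),\end{aligned}\tag{1}$$
where $\Pi$ denotes Euclidean projection. We always assume $\kappa\alpha\|H\|\le1$. The graph projection $\tilde b_k$ is the projection of $b_k$ onto $\{b\ge0:\operatorname{supp}(Bb)\subseteq\operatorname{supp}\gamma_k\}$.

**Proposition 3.1 (Conservation law).** *For any vector $Y$ and scalar $t$, put $v=\Sigma Y+t\zeta$, $x=Y^+-Y^-$, $f=\rho D^\top v^D$ and $u=v^+-Y^+/\nu$. Then*
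$$\begin{gathered}v^++f=-v^-=Q,\qquad v^D=Y^D/\nu+\rho Du,\\ Q:=\hat\Sigma\big(x-\nu(v^+-v^-)\big)+tX^\top\varepsilon/n.\end{gathered}\tag{2}$$
*In particular, $v\in\mathcal C$ implies $\|v\|_\infty\le1+\rho\Delta$.*

This identity raises three questions. **i)** Which identifiability assumptions are compatible with it? **ii)** What is the solution path under such assumptions? **iii)** How accurate are the iterates? We answer them in order, leaving all proofs to the appendix.

## 4 THEORETICAL ANALYSIS

### 4.1 Assumptions for Identifiability

We keep the convexity assumption of Han et al.

**Assumption 4.1 (Restricted Strong Convexity, RSC).** $\lambda_H:=\lambda_{\min}(H_0)>0$.

In our notation, their irrepresentable condition requires $\Sigma_{S^cS}\Sigma_{SS}^{-1}\mathcal C_S\subseteq(1-\eta)\mathcal C_{S^c}$. Huang et al. (2020) require the same with unit cubes in place of $\mathcal C_S$ and $\mathcal C_{S^c}$.

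**Proposition 4.2.** *Under RSC, the first condition never holds. The second fails whenever $\beta^*$ has a positive entry.*

**Assumption 4.3 (Maximum Principle, MP).** There is $\eta\in(0,1]$ such that, for every $Y\in\mathcal K$ with $\Sigma Y\in\mathcal C$ and every atom $a$,
$$\langle a,Y\rangle\le0\quad\Longrightarrow\quad\langle a,\Sigma Y\rangle\le1-\eta.$$

For $i\in S$, let $\omega_i$ be any upper bound on $|Y_i|$ over these $Y$.

**Proposition 4.4.** *Under MP, RSC holds if and only if the $\omega_i$ can be taken finite. One may then take $\omega_i=(2+\rho\Delta)/\lambda_H$.*

### 4.2 The Solution Path

Under RSC, define
$$\Gamma(t)=\arg\min_{\Gamma\in\mathcal K}\ \tfrac12\Gamma^\top\Sigma\Gamma-t\langle\Sigma\gamma^*+\zeta,\Gamma\rangle+\|\Gamma\|_1.$$
Put $Y(t)=t\gamma^*-\Gamma(t)$, $v(t)=\Sigma Y(t)+t\zeta$ and $A(t)=\operatorname{supp}\Gamma(t)$. Optimality means that $\xi_iv_i(t)\le1$ on $S$, with equality on $A(t)$.

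For $A\subseteq S$, let $E^A$ be $\Sigma_{AA}^{-1}\xi_A$ extended by zeros. We call the path *regular up to $\bar\tau$* if, for all $t\le\bar\tau$:

- **(R1)** $E^{A(t)}\in\mathcal K$;
- **(R2)** $|Y_i(t)|\le\frac54\omega_i$ for $i\in S$;
- **(R3)** $\langle a,v(t)\rangle\le1-\eta/2$ for every false atom $a$.

**Proposition 4.5.** *Under RSC and MP, the path is regular up to any $\bar\tau$ with $\bar\tau\|\zeta\|_\infty\le\eta/4$.*

### 4.3 Consistency of Heter-LBI

Set $\omega_{\min}=\min_{i\in S}\omega_i$ and
$$h=\|H\|+\frac1{\omega_{\min}},\qquad \Theta=(1+\rho\Delta)(\|y\|+\|\varepsilon\|)\sqrt{\frac{s}{n\lambda_H}},\qquad \kappa_0=\frac{64\,\Theta h^2}{\eta^2\lambda_H^2}.$$

**Theorem 4.6 (Consistency of Heter-LBI).** *Assume RSC and MP. Let $\bar\tau\|\zeta\|_\infty\le\eta/4$ and $\kappa\ge\kappa_0$. For every $k\ge1$ with $t=k\alpha\le\bar\tau$, we have:*

1. ***No-false-positive:*** *$\gamma_k\in\mathcal K$, so there are neither false positives nor wrong signs.*
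2. ***Sign consistency:*** *if $t|\gamma_i^*|\ge2\omega_i$ for all $i\in S$, then $\operatorname{sign}\gamma_k=\operatorname{sign}\gamma^*$.*
3. ***Coordinatewise and $\ell_2$ consistency:*** *with no condition on signal strength,*
$$\Big|\frac1k\sum_{l<k}\gamma_{l,i}-\gamma^*_i\Big|\le\frac{2\omega_i}t\quad(i\in S),\qquad \|\gamma_k-\gamma^*\|\le\frac{3\sqrt s}{\lambda_Ht}.$$
4. ***Oracle rate:*** *if $\varepsilon\sim\mathcal N(0,\sigma^2I)$, then outside an event of probability $\delta$, the condition of item 2 implies*
$$\|\tilde b_k-b^*\|\le\sigma\,\frac{\sqrt d+\sqrt{2\log(1/\delta)}}{\sqrt{\lambda_Hn}}+\frac{\omega_{\min}}t\sqrt{\frac{\kappa_0}\kappa}.$$

*For such noise, if $\rho\le1$ and all $\|X_j\|\le\sqrt n$, then $\bar\tau=\frac{\eta}{16\sigma}\sqrt{n/\log(m+2p)}$ is allowed with probability at least $1-2/(m+2p)$.*

By Proposition 4.4, sign consistency therefore needs only
$$\gamma^*_{\min}\gtrsim\frac{(2+\rho\Delta)\,\sigma}{\eta\lambda_H}\sqrt{\frac{\log(m+2p)}n}.$$
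Both $M$ and $\log s$ have disappeared. The stopping time uses column norms, whereas that of Han et al. uses the spectral norm of the design. For large $\kappa$, the error after recovery has order $\sigma\sqrt{d/(\lambda_Hn)}$, which involves neither the lesion volume nor a logarithm.

## 5 FIXED DESIGNS

We first allow arbitrary correlations in a full-rank design. The condition $\Delta\ge6$ covers the usual three-dimensional voxel graphs.

**Theorem 5.1 (Sharp threshold for the TV weight).** *Let $\Delta\ge6$.*

1. *Suppose $\rho\Delta=2-4\eta<2$, $X$ has full column rank, and $\nu\ge3\|\hat\Sigma^{-1}\|_\infty/\eta$. Then RSC and MP hold for every $\beta^*$, with $\omega_i=4\nu$. Moreover $\|\zeta\|_\infty\le2\|\hat\beta^{\rm ols}-\beta^*\|_\infty/\nu$.*
2. *Suppose $\rho\Delta>2$. Let $\beta^*$ vanish at a voxel of degree $\Delta$ and be positive at all its neighbors. For every $X,y,\nu$ and every $\kappa\ge\sqrt{2\nu/n}\,\|y\|/(\rho\Delta-2)$, no iterate is sign consistent.*

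Below the threshold, it thus suffices that $\gamma^*_{\min}\gtrsim\|\hat\beta^{\rm ols}-\beta^*\|_\infty/\eta$.

*Remark 5.2.* MP can also hold at $\rho=1$ for restricted shapes. Take a path graph on which each constant piece of $(\beta^*)_+$ has at least three voxels. Then RSC and MP hold with $\eta=1/20$ for any full-rank $X$ and large $\nu$ (Appx. D).

Now let $p$ be arbitrary, and put $\mathcal K_0=\{x:\operatorname{sign}x_j\in\{0,\operatorname{sign}\beta_j^*\}\text{ for all }j\}$. A matrix $G$ satisfies the *voxel principle* with constants $\eta\in(0,\frac12]$ and $g>0$ if, for all $x\in\mathcal K_0$, all $j$ and $\varsigma=\pm1$,
$$\|Gx\|_\infty\ge g\|x\|_\infty,\qquad \varsigma x_j\le0\ \Longrightarrow\ \varsigma(Gx)_j\le(1-2\eta)\|Gx\|_\infty.\tag{3}$$

This condition does not involve the graph. For example, suppose $\Omega=G^{-1}$ satisfies $\sum_{i\ne j}|\Omega_{ji}|\le(1-2\eta)\Omega_{jj}$ for all $j$. Reading $x=\Omega(Gx)$ row by row gives (3) with $g=1/\|\Omega\|_\infty$. This covers diagonally dominant Gaussian Markov random fields.

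**Theorem 5.3 (Design condition and its converse).** *Let $G=(I+2\nu\hat\Sigma)^{-1}\hat\Sigma$ and $\Lambda=\|\nu G\|_\infty$.*

1. *Suppose $G$ satisfies (3) and $\rho\le\min\{\nu g/8,\ \eta/(2(1+\Lambda)\Delta)\}$. Then RSC and MP hold for every nonzero signal in $\mathcal K_0$, with*
$$\omega_i=5/(4g)\ \text{ on voxels},\qquad\omega_i=3\nu/2\ \text{ on edges}.\tag{4}$$
*Moreover $\|\zeta\|_\infty\le\frac43\|(I+2\nu\hat\Sigma)^{-1}X^\top\varepsilon/n\|_\infty$.*
2. *Suppose a nonzero $x\in\mathcal K_0$ has $\varsigma x_j\le0$ and $\varsigma(Gx)_j>\max_{x_i\ne0}\operatorname{sign}(x_i)(Gx)_i$ for some $j,\varsigma$. Take the signal $x$ and no noise. For all small $\rho$ and large $\kappa$, the first nonzero $\gamma_k$ contains a false positive or a wrong sign.*

Apart from ties, (3) is therefore necessary and sufficient for a guarantee over $\mathcal K_0$ at small TV weight.

## 6 GAUSSIAN DESIGNS

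For random designs, it is enough to impose (3) on the population covariance. Write $s_0=|T|$.

**Theorem 6.1.** *Let the rows of $X$ be i.i.d. $\mathcal N(0,\Sigma_0)$, independent of $\varepsilon\sim\mathcal N(0,\sigma^2I)$. Suppose $\Sigma_0$ has unit diagonal and satisfies (3), and the eigenvalues of $(\Sigma_0)_{TT}$ lie in $[c_0,1/c_0]$. There are $C,c>0$, depending only on $(\eta,g,c_0)$, with the following property. If*
$$Cs_0\log p\le n\le p,\qquad\|\beta^*\|\le p\sigma,\qquad\nu\le p^{-C},\qquad\rho=\nu g/8,$$
*then with probability at least $1-1/p$, we have $\lambda_H\ge c$, and items 1–4 of Theorem 4.6 hold for $\kappa\ge\kappa_0$, the $\omega_i$ in (4), and $\bar\tau=c\sigma^{-1}\sqrt{n/\log p}$.*

Hence, on any graph, all signs are recovered once the nonzero coefficients and lesion jumps exceed a constant times $\sigma\sqrt{\log p/n}$. For large $\kappa$, the error is then of order $\sigma\sqrt{d/n}$.

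These orders are optimal. Take $\Sigma_0=I$ and $s_0\le\sqrt p$ coefficients of common size $\beta_{\min}$. By Fano's inequality, any method needs $n\log(1+s_0\beta_{\min}^2/\sigma^2)\gtrsim s_0\log p$ (cf. Wang et al., 2010). This forces $\beta_{\min}\gtrsim\sigma\sqrt{\log p/n}$, and at that strength it forces $n\gtrsim s_0\log p$. Finally, $\sigma\sqrt{d/n}$ is the parametric rate when $S$ is known.

## 7 CONCLUSIONS

A conservation law rules out the usual irrepresentable conditions for Heter-LBI. Under a maximum principle, the same iteration is consistent without the factors $M$ and $\log s$, and its graph projection attains the oracle rate.

**Limitations and Future work.** Our $\kappa_0$ is larger than the bound of Han et al., and we use $\kappa\alpha\|H\|\le1$ where they allow values below 2. Both increase the number of iterations. When $p>n$, our guarantees for arbitrary shapes use a small TV weight. Larger weights for special shapes, and the logistic loss, remain open.

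# Supplementary Materials

## A SUPPORTING LEMMAS

The first lemma is a discrete form of a classical estimate for gradient flows (Brézis, 1973).

**Lemma A.1.** *Let $\Phi$ be convex with $1/\alpha$-Lipschitz gradient, and let $w_{l+1}=w_l-\alpha\nabla\Phi(w_l)$. For every $u$,*
$$\|\nabla\Phi(w_k)\|\le\|\nabla\Phi(u)\|+\|w_0-u\|/(k\alpha).$$

*Proof.* Write $g_l=\nabla\Phi(w_l)$, $\Phi_l=\Phi(w_l)$ and $t=k\alpha$. The standard inequality
$$\Phi(w)\ge\Phi(w')+\langle\nabla\Phi(w'),w-w'\rangle+\tfrac\alpha2\|\nabla\Phi(w)-\nabla\Phi(w')\|^2$$
gives $\|g_{l+1}\|\le\|g_l\|$ and $\Phi_l-\Phi_{l+1}\ge\frac\alpha2(\|g_l\|^2+\|g_{l+1}\|^2)$. Hence, for $l<k$, we have $\Phi_{l+1}\ge\Phi_k+(k-l-1)\alpha\|g_k\|^2$ and
$$\|w_{l+1}-u\|^2\le\|w_l-u\|^2-2\alpha(\Phi_{l+1}-\Phi(u))-\alpha^2\|g_k\|^2.$$
Summing and using convexity,
$$t^2\|g_k\|^2\le\|w_0-u\|^2-\|w_k-u\|^2-2t\langle\nabla\Phi(u),w_k-u\rangle\le\|w_0-u\|^2+t^2\|\nabla\Phi(u)\|^2.\qquad\square$$

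**Lemma A.2.** *Let $P$ be an orthogonal projection on $\mathbb R^{s_0+1}$, and let $W=\frac1n\sum_{i\le n'}\psi_i\psi_i^\top-P$, with $\psi_i$ i.i.d. $\mathcal N(0,P)$ and $n'\in\{n-1,n\}$. Suppose $\sqrt{s_0\log p/n}\le\delta$ with $\delta$ sufficiently small. Fix $u$ with $\|u\|\le1$ and a closed $\frac34$-strongly convex function $\phi$. With probability at least $1-p^{-50}$, we have $\|W\|=O(\delta)$, and the minimizer $w$ of $\phi(w)+\frac12w^\top Ww$ satisfies*
$$|u^\top Ww|=O\big(\sqrt{\log p/n}\,\|w\|+\delta|u^\top Pw|\big).$$

*Proof.* The norm bound is the standard one for Gaussian matrices. Since $W=PW$, we may assume $u=Pu$ and $\|u\|=1$.

Let $w'$ be the minimizer for $W'=(I-uu^\top)W(I-uu^\top)$. It is independent of $(u^\top\psi_i)_i$. Gaussian and $\chi^2$ tail bounds give $|u^\top Ww'|\le\pi\|w'\|$ with $\pi=O(\sqrt{\log p/n})$. By strong convexity,
$$\|w-w'\|\le2\|(W-W')w'\|\le2\pi\|w'\|+2\|W\|\,|u^\top w'|.$$
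As $\pi,\|W\|\le1/8$, this yields $\|w-w'\|\le4\pi\|w\|+4\|W\|\,|u^\top w|$. Substitute into $|u^\top Ww|\le\pi\|w\|+(\pi+\|W\|)\|w-w'\|$. $\square$

## B PROOFS OF THE PROPOSITIONS

**Proof of Proposition 3.1.** Let $W=N^{-1}(B^\top Y-\nu t\tilde X^\top\varepsilon/n)$. The definitions give
$$\nu v=Y-BW,\qquad B^\top v=\tilde X^\top(\tilde XW+t\varepsilon)/n.$$
Reading these by blocks gives (2). If $v\in\mathcal C$, then $\|f\|_\infty\le\rho\Delta$, and so $1\ge v^\pm=-v^\mp-f\ge-1-\rho\Delta$. $\square$

**Proof of Proposition 4.2.** Each $v_S$ extends to $v=\Sigma Y$, where $Y_S=\Sigma_{SS}^{-1}v_S$ and $Y_{S^c}=0$. Under the first condition, $v_S\in\mathcal C_S$ implies $v\in\mathcal C$. Proposition 3.1 then makes $\mathcal C_S$ bounded. This is false, because $S$ contains a voxel coordinate.

For the second condition, let $v_S$ equal $-1$ on voxels and $0$ on edges. Sum $v^++v^-+f=0$ over the lesion voxels. Interior edges cancel, and boundary edges belong to $S$ and contribute zero. Thus $v^-$ averages $1$ over the lesion, although these coordinates lie in $S^c$. $\square$

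We will use the following consequence of MP. For $Y\in\mathcal K$ and $c>0$,
$$\xi_i(\Sigma Y)_i\le c\ \text{ on }\operatorname{supp}Y\quad\Longrightarrow\quad\Sigma Y\in c\,\mathcal C.\tag{5}$$
Indeed, MP applied to a multiple of $Y$ shows that a positive maximum of $\langle a,\Sigma Y\rangle$ over atoms is attained only where $\langle a,Y\rangle>0$.

**Proof of Proposition 4.4.** Suppose the $\omega_i$ are finite, and let $\Sigma Y=0$ with $Y$ supported on $S$. Write $Y=Y'-Y''$, with $Y',Y''\in\mathcal K$ of disjoint supports. A positive maximum over atoms of $\Sigma Y'=\Sigma Y''$ would be attained in both supports, so there is none. Hence all positive multiples of $Y'$ and $Y''$ obey the bounds $\omega_i$, and $Y=0$. Thus $\Sigma_{SS}\succ0$, which is equivalent to RSC.

Conversely, RSC gives $\Sigma_{SS}\succeq\lambda_HI$. Take $Y\in\mathcal K$ with $\Sigma Y\in\mathcal C$, an index $i\in S$, and $c>2+\rho\Delta$. Let $Y'$ minimize
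$$\tfrac12Y'^\top\Sigma Y'-\langle\Sigma Y-c\,\xi_ie_i,\,Y'\rangle$$
over $\mathcal K$. The minimizer for $c=0$ is $Y$, so $\|Y'-Y\|\le c/\lambda_H$. Optimality and (5) give $\Sigma Y'\in\mathcal C$. If $Y'_i\ne0$, then $\xi_i(\Sigma Y')_i\le1-c<-1-\rho\Delta$, contradicting Proposition 3.1. So $Y_i'=0$ and $|Y_i|\le c/\lambda_H$. $\square$

**Proof of Proposition 4.5.** Let $E$ minimize $\frac12E^\top\Sigma E-\langle\xi,E\rangle$ over vectors of $\mathcal K$ supported in $A$. Then $\xi_i(\Sigma E)_i\ge1$ on $A$, with equality on $\operatorname{supp}E$. By (5), $\Sigma E\in\mathcal C$. MP now excludes $E_i=0$ for $i\in A$. Hence $E=E^A$, which proves (R1).

Suppose $t\le\bar\tau$ and $Y(t)\in\mathcal K$. By (5), $\Sigma Y(t)\in(1+\eta/4)\mathcal C$, which gives (R2). Every atom with $\langle a,Y(t)\rangle\le0$ satisfies
$$\langle a,v(t)\rangle\le(1-\eta)(1+\eta/4)+\eta/4\le1-\eta/2,\tag{6}$$
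which gives (R3).

It remains to show that $Y(t)$ stays in the closed cone $\mathcal K$. Suppose $Y(t_0)\in\mathcal K$ and $Y_i(t_0)=0$ for some $i\in S$. By (6), $\xi_iv_i<1$ near $t_0$. There $\Gamma_i=0$, so $\xi_iY_i=t|\gamma_i^*|\ge0$. The other coordinates keep their signs by continuity. $\square$

## C ORACLE DYNAMICS AND PROOF OF THEOREM 4.6

Items 1–4 use only RSC, regularity and $\bar\tau\|\zeta\|_\infty\le1/4$.

Write $\lambda=\lambda_H$ and $\theta=(b,\gamma)$, and let $J$ index $(b,\gamma_S)$. Let $b(\gamma)$ minimize $\ell(\cdot,\gamma)$. Let $\theta^o$ minimize $\ell$ over vectors supported on $J$, and put $\theta'=(b(\gamma^*),\gamma^*)$. Both have loss at most $\|\varepsilon\|^2/(2n)$, hence norm at most $(\|y\|+\|\varepsilon\|)/\sqrt{n\lambda}\le\Theta$. Define
$$\chi=\sqrt{\Theta/(\lambda\kappa)},\qquad\text{so that}\qquad\frac{\chi}{\sqrt\lambda}=\frac{\eta}{8h}\sqrt{\frac{\kappa_0}\kappa}.$$

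**The continuous path.** For a given active set $A$, the optimality conditions are affine in $t$, and $\Gamma(t)+E^A$ is proportional to $t$. So $\Gamma$ has finitely many affine pieces, and on each of them
$$\gamma(t):=\dot\Gamma(t)=(\Gamma(t)+E^{A(t)})/t\in\mathcal K.\tag{7}$$
By (R3), $v(t)\in\mathcal C$. Also $\gamma(t)$ is normal to $\mathcal C$ at $v(t)$, and $\langle\dot v,\gamma\rangle=0$.

Put $\theta(t)=(b(\gamma(t)),\gamma(t))$, $q(t)=(0,v(t))$ and $r(t)=\theta(t)-\theta^o$. Then $\dot q=-\nabla\ell(\theta(t))$. By Proposition 3.1,
$$\lambda\int_0^t\|r\|^2\le\int_0^t\|r\|_{H_0}^2=\langle v(t),\gamma^o\rangle\le\Theta.\tag{8}$$

**The oracle iteration.** Run (1) with $\gamma_{k,S^c}$ forced to zero, while still updating all of $z_k$. Put $t_k=k\alpha$, $q_k=(b_k/\kappa,z_k)$, $v_k=\Pi_{\mathcal C}z_k$ and $r_k=\theta_k-\theta^o$. Define
$$U(t)=\int_0^t\big(\theta_{\lfloor\tau/\alpha\rfloor}-\theta(\tau)\big)\,d\tau,\qquad V(t)=U_J(t)+H_0^{-1}\theta^o/\kappa.$$
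The linear interpolation of $q_k$ equals $q(t)-HU(t)$. For $t\in[t_k,t_{k+1})$, restricting this identity to $J$ gives
$$-H_0V=(0,v_k-v(t))_J+Lr_k,\qquad L=I/\kappa-(t-t_k)H_0.$$
Here $0\preceq L\preceq I/\kappa$. Monotonicity of normal cones gives $\langle v_k-v(t),\gamma_k-\gamma(t)\rangle\ge0$. Therefore
$$\frac{d}{dt}\,\tfrac12\|V\|_{H_0}^2\le-\langle Lr_k,r_k-r\rangle\le\frac{\|r\|^2}{4\kappa}.$$
By (8) and $\kappa\ge2\Theta$, for all $t\le\bar\tau$,
$$\|V(t)\|_{H_0}^2\le\frac{\Theta^2}{\lambda\kappa^2}+\frac{\Theta}{2\lambda\kappa}\le\chi^2,\qquad\|U(t)\|_{H_0}\le2\chi.\tag{9}$$

**Item 1.** By (9), $\|z_k-v(t_k)\|\le2\chi\sqrt{\|H\|}\le\eta/4$. By (R3), every false atom has $\langle a,z_k\rangle<1$. By induction, the oracle iteration coincides with Heter-LBI, and $\gamma_k\in\mathcal K$.

**Item 3.** We have $\|U\|\le2\chi/\sqrt\lambda\le\omega_{\min}/4$. Together with (R2), this gives the coordinatewise bound.

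On $\mathbb R^J$, let $F(\theta)=\sup_{v\in\mathcal C}\langle v,\gamma\rangle+\|\theta\|^2/(2\kappa)$, so that $\theta_k=\nabla F^*(q_{k,J})$. The sequence $H_0^{-1/2}q_{k,J}$ is gradient descent on
$$\Phi(w)=F^*(H_0^{1/2}w)-\langle H_0^{1/2}w,\theta^o\rangle,$$
whose gradient is $\kappa\|H_0\|$-Lipschitz. For $l<k$ and $\bar q\in\partial F(\bar\theta)$, Lemma A.1 gives
$$\|r_k\|_{H_0}\le\|\bar\theta-\theta^o\|_{H_0}+\frac{\|q_{l,J}-\bar q\|_{H_0^{-1}}}{t_k-t_l}.\tag{10}$$
Take $l=0$, $\bar\theta=\theta'$ and $\bar q=(0,\xi_S)+\theta'/\kappa$. Then $\|\bar q\|\le2\sqrt s$, and
$$\|\theta'-\theta^o\|_{H_0}^2=\zeta_S^\top\Sigma_{SS}^{-1}\zeta_S\le s/(16\lambda t^2).$$
Hence $\|\theta_k-\theta'\|\le3\sqrt s/(\lambda t)$.

**Item 2.** By (R2), $A(\tau)=S$ for $\tau\in(5t/8,t]$. There $\gamma(\tau)=\gamma^o$ and $v_S(\tau)=\xi_S$. By (7), (R1) and (R2),
$$\xi_i\gamma_i^o\ge|\gamma_i^*|-\frac{5\omega_i}{4t}\ge\frac{3\omega_i}{4t}.$$
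Since $|\gamma_i^o|\le\Theta$, this gives $t\ge3/(4h\Theta)$, and so $k\ge t\kappa\lambda\ge8$. Choose an integer $l\in(5k/8,3k/4]$.

Apply (10) with $\bar\theta=\theta^o$ and $\bar q=(0,\xi_S)+\theta^o/\kappa$. Here $q_{l,J}-\bar q=-H_0V(t_l)$, so
$$\|r_k\|\le\frac{4\chi}{t\sqrt\lambda}\le\frac{\omega_{\min}}{2t}\sqrt{\frac{\kappa_0}\kappa}.\tag{11}$$
Therefore $\xi_i\gamma_{k,i}>0$ on $S$.

**Item 4.** Let $P$ be the orthogonal projection onto $\{b:\operatorname{supp}(Bb)\subseteq S\}$. By item 2, $\tilde b_k$ is the projection of $b_k$ onto a closed convex subset of this space that contains $b^*$. Hence $\|\tilde b_k-b^*\|\le\|P(b^o-b^*)\|+\|r_k\|$.

The vector $\theta^o-(b^*,\gamma^*)=H_0^{-1}(\tilde X^\top\varepsilon/n,0)$ is centered Gaussian, with covariance at most $\sigma^2H_0^{-1}/n$. Gaussian concentration in dimension $d$ and (11) give the claim.

**The stopping time.** We have
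$$\tilde XN^{-1}=\big(I+\nu\tilde X(B^\top B)^{-1}\tilde X^\top/n\big)^{-1}\tilde X(B^\top B)^{-1}.$$
The matrix $(B^\top B)^{-1}$ is doubly stochastic, and $\|B^\top e_i\|_1\le2$ when $\rho\le1$. So each $\zeta_i$ has standard deviation at most $2\sigma/\sqrt n$. A union bound finishes the proof. $\square$

## D PROOFS FOR FIXED DESIGNS

To verify MP, we take $Y\in\mathcal K$ with $v=\Sigma Y\in\mathcal C$ and use (2) with $t=0$. RSC then follows from Proposition 4.4. To bound $\zeta$, we use (2) with $Y=0$ and $t=1$.

**Proof of Theorem 5.1, part 1.** Put $\psi=\hat\Sigma^{-1}Q/\nu$. Since $\|Q\|_\infty\le3$, we have $\|\psi\|_\infty\le\eta$. By (2),
$$2v^\pm=-f\pm(x/\nu-\psi).$$
If $Y_j^\pm=0$, then $\pm x_j\le0$, so $v_j^\pm\le(\rho\Delta+\eta)/2\le1-\eta$.

If $Y_j^+=0$, then $u_j=v_j^+$. Otherwise $u_j=v_j^--\psi_j$. In both cases,
$$-1-f_j-\eta\le u_j\le(-f_j+\eta)/2.\tag{12}$$

Consider an edge atom with $\langle a,Y\rangle\le0$. Orient the edge as $(i,j)$ so that the atom is positive, and put $c=\langle a,v\rangle$. Then $-f_i$ and $f_j$ are at most $\rho(\Delta-1-c)$. By (2) and (12),
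$$c\le\rho(u_i-u_j)\le\rho\big(1+\tfrac32\eta+\tfrac32\rho(\Delta-1-c)\big).$$
Since $(\Delta-2)(\Delta-6)\ge0$,
$$\rho+\tfrac32\rho^2(\Delta-2)\le(1-2\eta)\frac{8\Delta-12}{\Delta^2}\le1-2\eta.$$
Using $\rho\le1/3$, we obtain $(1+\frac32\rho^2)(1-c)\ge\frac32\eta$, and hence $c\le1-\eta$. This proves MP.

Next, $|x_j|/\nu\le|v_j^+-v_j^-|+\eta\le2+\rho\Delta+\eta\le4$. Also (12) gives $\|Du\|_\infty\le4$, so $\|Y^D\|_\infty\le\nu(1+4\rho)\le4\nu$.

For $v=\zeta$, put $w=v^+-v^-=(\hat\beta^{\rm ols}-\beta^*-\hat\Sigma^{-1}Q)/\nu$. Then $(2I+\rho^2D^\top D)v^+=w$, so $\|v^+\|_\infty\le\frac12\|w\|_\infty$ and $\|\zeta\|_\infty\le\frac32\|w\|_\infty$. Since $\|\hat\Sigma^{-1}\|_\infty/\nu\le1/6$, we get $\|w\|_\infty\le\frac43\|\hat\beta^{\rm ols}-\beta^*\|_\infty/\nu$.

**Part 2.** By (1), $b_k/\kappa+B^\top z_k$ lies in the range of $\tilde X^\top$. Hence
$$z_k^++z_k^-+\rho D^\top z_k^D+(b_k^++b_k^-)/\kappa=0.$$
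At the designated voxel $j$, sign consistency gives $z_{k,j}^\pm\le1$ and $(D^\top z^D_k)_j<-\Delta$. So $b_{k,j}^++b_{k,j}^->\kappa(\rho\Delta-2)$.

On the other hand, $-\alpha\langle\nabla\ell(\theta_k),\theta_{k+1}-\theta_k\rangle\ge\|\theta_{k+1}-\theta_k\|^2/\kappa$, so the loss is nonincreasing. As $\gamma^\pm_{k,j}=0$, this gives $b_{k,j}^++b_{k,j}^-\le\sqrt{2\nu/n}\,\|y\|$, a contradiction. $\square$

**Proof of Remark 5.2.** Now $\psi=O(1/\nu)$, and we omit terms of this order. Let $c_0$ be the value of an edge atom with $\langle a,Y\rangle\le0$. Let $c_{-1},c_1$ be the values on the adjacent edges, in the same orientation. By (12), $5c_0\le2+2c_1+c_{-1}$.

If an adjacent edge is absent, then $c_0\le4/5$. Otherwise at least one of them is outside $S$. Applying (12) across two edges gives $3c_{-1}+4c_0\le5$ or $3c_0+4c_1\le5$. In all cases $c_0\le17/19$.

Each voxel meets at most one edge of $S$, so $|f_j|/2\le18/19<19/20$. Boundedness of $Y$ follows as above. $\square$

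**Proof of Theorem 5.3, part 1.** Since $v^+-v^-=2Q-f$, equation (2) becomes
$$Q=Gx+\nu Gf+t(I+2\nu\hat\Sigma)^{-1}X^\top\varepsilon/n.\tag{13}$$
Put $r=(1+\Lambda)\rho\Delta\le\eta/2$. Then $\|Gx\|_\infty\le1+r$, so $\|x\|_\infty\le5/(4g)$. If $Y_j^\pm=0$, then (3) gives
$$v_j^\pm\le(1-2\eta)(1+r)+r\le1-\eta.$$
Since $g\le\|G\|\le1/(2\nu)$, we have $\rho\le1/16$. Thus
$$\|\rho Du\|_\infty\le\rho(2+\rho\Delta)+\rho\|x\|_\infty/\nu\le\tfrac12.$$
By (2), this proves MP for edge atoms, as well as $\|Y^D\|_\infty\le3\nu/2$. Condition (3) is inherited by subcones, so the argument applies to every signal in $\mathcal K_0$.

For $v=\zeta$, we have $(I+\rho^2D^\top D)v^+=Q$, so $\|\zeta\|_\infty\le\|Q\|_\infty$. Then $\|\nu Gf\|_\infty\le\|Q\|_\infty/4$, and (13) gives the noise bound.

**Part 2.** Up to and including the first selection, $z_k=t_k\Sigma\gamma^*-BN^{-1}b_k/\kappa$. Until then $b_k$ performs gradient descent on a fixed strongly convex quadratic, so it is bounded uniformly in $\kappa$.

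By (2) and (13), $\Sigma\gamma^*\to(Gx,0,-Gx)$ as $\rho\to0$. Also $\varsigma(Gx)_j>0$, because $x^\top Gx\ge0$. For small $\rho$, the maximum of $\langle a,\Sigma\gamma^*\rangle$ is therefore positive and attained only at false atoms. Since $\alpha=O(1/\kappa)$, a false atom crosses $1$ first when $\kappa$ is large. $\square$

## E PROOF OF THEOREM 6.1

We verify the three hypotheses of Appx. C. Rescale so that $\sigma=1$. Fix a small $\delta=\delta(\eta,g,c_0)$. Choose $C,c$ so that $p$ is large and both $\sqrt{s_0\log p/n}$ and $\bar\tau\sqrt{\log p/n}$ are at most $\delta$. Constants in $O(\cdot)$ depend only on $(\eta,g,c_0)$.

Steps 1–3 study a path without edges. In them, we flip columns so that $\beta_T^*>0$. Let $\Gamma^0(t)\ge0$, supported on $T$, minimize $\|ty-X\Gamma\|^2/(2n)+\|\Gamma\|_1$. Put
$$x=t\beta^*-\Gamma^0,\qquad Q=X^\top(Xx+t\varepsilon)/n,\qquad z=(\Gamma^0+Q)_T,\qquad\mu=X_T^\top\varepsilon/n.$$
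Optimality reads
$$t\mu=\min(z,1)+\hat\Sigma_{TT}\big((z-1)_+-t\beta_T^*\big).\tag{14}$$
With $R=(\Sigma_0)_{TT}^{1/2}$, define
$$Z=(X_TR^{-1},\varepsilon),\qquad\Xi=Z^\top Z/n,\qquad w=(Rx_T,t),\qquad u_j=(R^{-1}(\Sigma_0)_{Tj},0).$$
Then $Z$ is standard Gaussian, $\|u_j\|\le1$, and $u_j^\top w=(\Sigma_0x)_j$.

Outside probability $O(p^{-5})$, we have $\|\Xi-I\|=O(\delta)$, $\max_j\|X_j\|^2\le2n$ and $\|X^\top\varepsilon/n\|_\infty=O(\sqrt{\log p/n})$. On this event, strong convexity makes $z$ an $O(1)$-Lipschitz function of $t(\mu+\hat\Sigma_{TT}\beta_T^*)$. So $z$, $x$ and each $Q_j$ are $O(p)$-Lipschitz in $t$. Also $\langle\mathbf 1-Q_T,x_T\rangle\ge0$, which gives $\|w\|=O(\sqrt{s_0}+t)$.

Take a grid of mesh $p^{-17}$ on $[p^{-2},\bar\tau]$, with at most $p^{18}$ points. For $t\le p^{-2}$, the quantities $z,x,Q_j$ are $O(1/p)$.

**Step 1: Coordinatewise control.** Apply Lemma A.2 with $P=I$ to each grid point and each $u_j$. Outside probability $O(p^{-5})$,
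$$|u_j^\top(\Xi-I)w|=O(\delta)(1+|u_j^\top w|).\tag{15}$$
Since $X_j-Zu_j$ is independent of $Z$, we likewise have $Q_j=u_j^\top\Xi w+O(\delta)$. By the Lipschitz bounds, for all $t\le\bar\tau$,
$$|Q_j-(\Sigma_0x)_j|=O(\delta)(1+|(\Sigma_0x)_j|).$$
While $x\in\mathcal K_0$, condition (3) shows that $\|\Sigma_0x\|_\infty=(\Sigma_0x)_j$ for some $j\in T$, where $Q_j\le1$. Therefore
$$\begin{gathered}g\|x\|_\infty\le\|\Sigma_0x\|_\infty\le1+O(\delta),\\ \varsigma x_j\le0\ \Longrightarrow\ \varsigma Q_j\le1-2\eta+O(\delta).\end{gathered}\tag{16}$$
The continuation argument of Proposition 4.5 shows that $x\in\mathcal K_0$ for all $t\le\bar\tau$.

**Step 2: Few ties.** Call $A\subseteq T$ *admissible* if, at some $t\le\bar\tau$,
$$\{z_j>1+p^{-15}\}\subseteq A\subseteq\{z_j\ge1-p^{-15}\}.$$
Fix a grid point and a pair $I\subseteq T$. Compare two values of $\mu$ that differ only on $I$, and denote differences by $\partial$. Then $t\,\partial\mu=\partial Q_T+\hat\Sigma_{TT}\partial\Gamma^0_T$. Coordinatewise, $\partial Q_T$ and $\partial\Gamma^0_T$ have the same sign and sum to $\partial z$. Hence
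$$\|\partial\Gamma^0\|^2=O(t\|\partial\mu\|\|\partial z_I\|),\qquad t\|\partial\mu\|\le\|\partial z_I\|+O(\|\partial\Gamma^0\|),$$
and so $t\|\partial\mu\|=O(\|\partial z_I\|)$.

Condition on $\mu_{T\setminus I}$ and on $X_T$, with $\hat\Sigma_{TT}$ well conditioned. The event $\|z_I-1\|_\infty\le2p^{-15}$ confines $\mu_I$ to a set of diameter $O(p^{-13})$. Its conditional density is $O(n)$, so the event has probability $O(p^{-25})$.

By a union bound, outside probability $O(p^{-5})$, each nonempty admissible $A$ differs in at most one element from $A_0=\{z_j>1\}$ at a nearest grid point. At that point $Q_j\ge1/2$ on $A$, so $\sqrt{|A|}=O(\|w\|)$.

**Step 3: The design given the solution.** Let $F^A$ be $\hat\Sigma_{AA}^{-1}\mathbf 1$ extended by zeros. We claim that, outside probability $O(p^{-5})$,
$$(\Sigma_0F^A)_j=1+O(\delta)\quad\text{for all admissible }A\text{ and all }j\in A.\tag{17}$$

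Fix a grid point. For fixed $\hat\Sigma_{TT}$, equation (14) is a piecewise affine bijection $z\mapsto\mu$, with Jacobian $t^{-s_0}\det\hat\Sigma_{A_0A_0}$. Given $z$, the vector $w$ is fixed, and (14) prescribes the first $s_0$ coordinates of $\Xi w$.

Consequently, given $(z,\Xi w)$, the density of $\Xi$ on the corresponding affine space is proportional to its Wishart density times $\mathcal J:=\det\hat\Sigma_{A_0A_0}$. Write
$$\hat w=w/\|w\|,\qquad P=I-\hat w\hat w^\top,\qquad r=\Xi w/\sqrt{w^\top\Xi w},\qquad\Xi=rr^\top+\mathcal W.$$
Here $r$ is fixed, $\mathcal Ww=0$, and $\det\Xi=(r^\top\hat w)^2\det(\mathcal W|_{w^\perp})$. Without the weight $\mathcal J$, the matrix $n\mathcal W$ is therefore Wishart with $n-1$ degrees of freedom and covariance $P$.

The last coordinate of $w$ is nonzero, so $P$ is nondegenerate on the subspace corresponding to $A_0$. If $k=|A_0|\ge1$, Bartlett's decomposition shows that, under the unweighted law, $\mathcal J$ is a constant multiple of
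$$(\chi^2_{n-k}+c')\prod_{1\le i<k}\chi^2_{n-i},$$
with independent factors and a constant $c'\ge0$. Hence
$$\mathbb E\mathcal J^2/(\mathbb E\mathcal J)^2\le\prod_{i\le s_0}\big(1+2/(n-i)\big)\le4.$$
By Cauchy–Schwarz, an event of unweighted probability $p^{-50}$ has conditional probability at most $2p^{-25}$.

By (15) and (16),
$$\|r-\hat w\|=O(\delta),\qquad u_j^\top(r-\hat w)=O(\delta)/\|w\|,\qquad u_j^\top\hat w=O(1)/\|w\|.$$
These bounds involve only the conditioning variables, and they imply $rr^\top+P\succeq\frac34I$.

The vector $e=(RF^A_T,0)$ minimizes $\frac12e^\top\Xi e$ plus a fixed linear function over a fixed subspace. Apply Lemma A.2 with $W=\mathcal W-P$, for every $j\in T$ and every $A$ within one element of $A_0$. Over the whole grid, the failure probability is $O(p^{-5})$.

For admissible $A$, Step 2 gives $\|e\|=O(\|w\|)$. Since $\Xi-I=W+rr^\top-\hat w\hat w^\top$, the preceding bounds give
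$$|u_j^\top(\Xi-I)e|=O(\delta)(1+|u_j^\top e|).$$
For $j\in A$, we have $u_j^\top\Xi e=1$ and $u_j^\top e=(\Sigma_0F^A)_j$. This proves (17).

**Step 4: Returning to Heter-LBI.** Restore the column signs. Write $o(1)$ for a quantity bounded by $\nu p^{O(1)}$, which is below $p^{-15}$ when $C$ is large. Since $N=I+o(1)$, we have $\bar\tau\|\zeta\|_\infty=O(\delta)\le1/4$.

Suppose $\theta=(b,\gamma)$ is supported on $J$ and $\theta^\top H\theta=1$. Then $\|Bb-\gamma\|\le\sqrt\nu$, and hence $\|X(\gamma^+-\gamma^-)\|\le2\sqrt n$. The vectors $\gamma^\pm$ have disjoint supports in $T$, so $\|\theta\|=O(1)$. Thus $\lambda_H\ge c$.

Now consider the path of Section 4.2. While $v(t)\in\mathcal C$, we have $\|v(t)\|_\infty\le2$. By (2), its voxel coordinates satisfy (14) up to $o(1)$. They therefore obey the bounds in (16) up to $o(1)$, and the active voxels form an admissible set $A$. Moreover,
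$$\|\rho Du\|_\infty\le4\rho+2\cdot\frac g8\cdot\frac5{4g}\le\frac12.$$
An edge of $S$ has either $\xi_iv_i=1$, or $\Gamma_i=0$ and $\xi_iY_i\ge0$. Together with (2), these facts give (R2) and (R3). The margin in (R3) keeps $v(t)$ in $\mathcal C$ up to $\bar\tau$.

For (R1), apply (2) without noise to $E=E^{A(t)}$. Put $L=\|\Sigma E\|_\infty$ and $x'=E^+-E^-$. Then $x'=F^A+o(1)L$. The voxel entries of $\Sigma E$ are bounded by $\|\hat\Sigma x'\|_\infty+o(1)L$. Its active edge entries are $\pm1$, and its other edge entries are bounded by $\frac g4\|x'\|_\infty+o(1)L$.

Hence $L\le p^{O(1)}$ and $x'=F^A+o(1)$. By (17), $\operatorname{sign}(\beta_j^*)(\Sigma_0x')_j=1+O(\delta)$ on $A$.

Let $x''$ minimize $\frac12x^\top\Sigma_0x-\langle\Sigma_0x',x\rangle$ over $x\in\mathcal K_0$ supported in $A$. By optimality and (3), $\|\Sigma_0x''\|_\infty\le1+O(\delta)$. A zero coordinate in $A$ would give $1-O(\delta)\le(1-2\eta)(1+O(\delta))$, which is false. So $x'=x''\in\mathcal K_0$ and $\|x'\|_\infty\le5/(4g)$.

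Again $\|\rho Du\|_\infty\le1/2$, so $\xi_iE_i\ge\nu/2$ on active edges. Thus $E\in\mathcal K$, and the path is regular. The total failure probability is $O(p^{-5})\le1/p$, and Appx. C completes the proof. $\square$
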